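# IMPORTANCE SAMPLING BY LINDEBERG REPLACEMENT AND THE WHOLE UPPER TAIL OF THE LARGEST EIGENVALUE OF WIGNER MATRICES WITH TAIL INDEX ABOVE FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $H$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are iid copies of $X/\sqrt n$. Assume that $X$ has mean zero and unit variance, and that $|X|$ has a regularly varying tail with index $\alpha>4$. We prove that the probability that the largest eigenvalue exceeds $b$ is the sum of a Tracy–Widom term and a one-large-entry term, up to a factor $1+o(1)$ that is uniform over all real $b$ as $n\nearrow\infty$. We also construct an unbiased estimator of this probability whose coefficient of variation tends to zero uniformly over $b$. Given the distribution and quantile functions of $X$ and three truncated moments, a replication takes $O(n^4)$ real operations. Both results rest on a general state-dependent sampler, which starts from a rare Gaussian sample and replaces its coordinates one at a time.

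## 1 INTRODUCTION

A sum $S_n$ of centered heavy-tailed rv's (random variables) with finite variance can be large because many increments cooperate, or because one increment is large. Under suitable conditions, Rozovskii (1989) showed that adding the Gaussian tail and the one-jump tail approximates $P(S_n>b)$ uniformly over $b>n^{1/2}$. Blanchet and Liu (2006) substituted this formula into the zero-variance change-of-measure and obtained a strongly efficient algorithm for $b\ge cn^{1/2+\varepsilon}$. They emphasized two aims: guarantees that do not depend on how $b$ is related to $n$, and principles that extend to other systems with light and heavy-tailed features.

For a nonlinear function of many inputs, these aims meet two obstacles. A uniform approximation may not be known. Moreover, the sampler needs an approximation conditional on every partial assignment of the inputs, and even its Gaussian part is then an intractable integral.

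We give a general way around the second obstacle, and use it to remove both for the largest eigenvalue $\lambda(H)$ of a Wigner matrix $H=(X_{ij}/\sqrt n)$. Suppose that the $X_{ij}$, $i\le j$, are iid with mean zero and unit variance, and that $P(|X|>t)$ is regularly varying with tail index $\alpha>4$. Our results are the following.

1. Uniformly over $b\in\mathbb R$,
$$P(\lambda(H)>b)\sim\overline\Psi\big(n^{2/3}(b-2)\big)+\frac{n^2}{2}P\big(|X|>\sqrt n\,\theta(b)\big).$$
Here $\overline\Psi$ is the Tracy–Widom tail, and $\theta(b)\ge1$ solves $\theta+1/\theta=\max(b,2)$.
2. There is an unbiased estimator whose relative error vanishes uniformly over $b$, including the region where the two terms are comparable. Its cost is $O(n^4)$ in the model of Section 2. Neither a density nor symmetry of $X$ is needed.
3. The underlying sampler is not specific to matrices. Its variance is bounded through local ratios that need to be checked only under the nominal distribution. We also apply it to maxima of linear forms in bounded inputs.

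Let us place these results among earlier ones. Efficient algorithms for regularly varying random walks were developed further by Blanchet and Liu (2008), Murthy, Juneja and Blanchet (2014) and Chen et al. (2019), in regimes where jumps dominate. Jiang, Leder and Xu (2017) simulated extreme eigenvalues of Gaussian Wishart matrices through their explicit joint density. We use their device of inserting one eigenvalue to start our sampler.

Lee and Yin (2014) proved that the Tracy–Widom limit holds exactly when $t^4P(|X|>t)\to0$. Assuming that all moments are finite, Erdős and Xu (2023) carried out a Gaussian comparison at polynomially small probabilities, and obtained an upper bound of the Tracy–Widom order for $n^{2/3}(b-2)=O((\log n)^{2/3})$. Their comparison is the closest predecessor of our Lemma 2, which has to hold pathwise and with few moments. The role of a single large entry was described heuristically by Biroli, Bouchaud and Potters (2007). It was established by Augeri (2016), on the logarithmic scale for stretched exponential tails, and by Diaconu (2023) in the boundary case $\alpha=4$. To our knowledge, neither item 1 nor item 2 was known.

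Our strategy has three steps. We first simulate a smoothed version of the rare event for Gaussian inputs. We then change the law of the inputs one at a time, as in Lindeberg's argument (see Chatterjee 2006), so that each local likelihood ratio is one plus a Lindeberg error. Finally, we treat large entries separately. The second step is an instance of annealed importance sampling with backward kernels (Crooks 1999, Neal 2001, Del Moral, Doucet and Jasra 2006). Along this particular annealing path no mixing estimate is required.

Section 2 fixes the efficiency criterion, and Section 3 develops the general sampler. Section 4 states the tail approximation and studies large entries. Section 5 gives the algorithm and completes the proofs.

## 2 ON EFFICIENCY AND SAMPLING OF LARGE INPUTS

An unbiased estimator $L$ of $p(n,b)$ is *strongly efficient* if $Var(L)/p(n,b)^2$ stays bounded, and it has *vanishing relative error* if this ratio tends to zero. In either case, a bounded number of replications gives any prescribed relative precision and confidence.

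We assign unit cost to real arithmetic, elementary functions, and the generation of uniform, Gaussian and chi rv's. We do the same for the distribution and quantile functions of $X$ and of the Gaussian law. The three truncated moments $\mu,\sigma,\kappa$ of Section 4, which do not depend on $b$, are regarded as given.

We shall use the classical estimator for unions of events (Karp and Luby 1983). Given $M$ iid inputs, let $N(t)$ count those exceeding $t$ in absolute value, and put $\Lambda(t)=EN(t)$. Let $Q_t$ be the law obtained by choosing one input uniformly and conditioning it to exceed $t$ in absolute value. Then $dQ_t/dP=N(t)/\Lambda(t)$. For an event $A\subset\{N(t)\ge1\}$, the rv $L=I(A)\Lambda(t)/N(t)$ therefore satisfies
$$E^{Q_t}L=P(A),\qquad E^{Q_t}L^2\le\Lambda(t)P(A).\tag{1}$$

## 3 ON IMPORTANCE SAMPLING BY REPLACEMENT

The zero-variance sampler weights each new input by the conditional probability of the rare event. A natural approximation treats the remaining inputs as Gaussian and integrates them out. We avoid this integral by carrying along one sample of the remaining inputs.

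Generate the inputs by inversion from $u\in\Omega=[0,1)^M$, and write $|\cdot|$ for Lebesgue measure. Let $v_0,\dots,v_K:\Omega\to(0,1]$ be measurable. In our applications, $v_k$ is a smoothed indicator of the rare event after $k$ changes of quantile functions.

Fix an integer $N$. Each step $k$ comes with a partition of $\Omega$ into cells $C_k(u)$ of one of two kinds. Either $C_k(u)=\{u\}$, or $C_k(u)$ consists of the $N$ points obtained by adding $0,1/N,\dots,(N-1)/N$, modulo one, to a specified coordinate of $u$. The local ratio is
$$r_k(u)=\frac{\sum_{w\in C_k(u)}v_k(w)}{\sum_{w\in C_k(u)}v_{k-1}(w)}.$$
A *forward path* selects $U_k$ from $C_k(U_{k-1})$ with probabilities proportional to $v_k$. A *backward path* selects $U_{k-1}$ from $C_k(U_k)$ with probabilities proportional to $v_{k-1}$. For either path, put $R=\prod_{k=1}^Kr_k(U_k)$.

Suppose that, for some $B\subset\Omega$, we can simulate a pair $(W,U_0)$ with $W\ge0$ and
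$$E[Wg(U_0)]=\int_Bv_0\,g\qquad\text{for all }g\ge0.\tag{2}$$
Fix $\gamma>0$, and let $S$ be the set of paths such that $U_0\in B$, $R\le e^\gamma$ and $v_K(U_K)=1$. To estimate $|A|$, run a forward path from $U_0$ and set
$$L'=WR\,I(S,\ U_K\in A).$$
Independently, run a backward path from a uniform $U_K$ and set $L''=I(S^c,\ U_K\in A)$. The estimator is $L_A=L'+L''$.

**Proposition 1** *We have $EL_A=|A|$. Let $\gamma_k\ge0$ satisfy $\sum_k\gamma_k\le\gamma$, and put*
$$\zeta=\sum_{k=1}^K\big|\{|\log r_k|>\gamma_k\}\big|,\qquad \zeta'=|A\cap\{v_K<1\}|+e^\gamma\Big(\zeta+\int_{B^c}v_0\Big).$$
*Then*
$$\int v_K\le e^\gamma\Big(\int v_0+\zeta\Big),\qquad\int v_0\le e^\gamma\Big(\int v_K+\zeta\Big),\tag{3}$$
$$Var(L_A)\le e^{2\gamma}EW^2-|A|^2+3\zeta'.\tag{4}$$

**Proof.** Write $p_k^{\to}$ and $p_k^{\leftarrow}$ for the forward and backward transition probabilities. For $u,w$ in the same cell,
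$$v_{k-1}(u)\,p_k^{\to}(u,w)\,r_k(w)=v_k(w)\,p_k^{\leftarrow}(w,u).$$
Lebesgue measure in $u$ times counting measure on $C_k(u)$ is symmetric in $(u,w)$. Let $\Pi$ be the measure on backward paths with initial measure $v_K(u)du$. Iterating the identity gives the following description, for every $k$. Under $\Pi$, the segment $(U_k,\dots,U_K)$ is a forward path with initial measure $v_k(u)du$, weighted by $r_{k+1}\cdots r_K$.

Taking $k=0$ and using (2), we get $EL'=\Pi(S,U_K\in A)$. Since $v_K(U_K)=1$ on $S$, this equals $|A|-EL''$. Hence $L_A$ is unbiased.

Call step $k$ bad if $|\log r_k(U_k)|>\gamma_k$. By the description above and $v_k\le1$,
$$\Pi(k\text{ is the last bad step})\le e^\gamma\big|\{|\log r_k|>\gamma_k\}\big|.$$
Thus the paths with a bad step have mass at most $e^\gamma\zeta$. The remaining paths have $R\le e^\gamma$, so their mass is at most $e^\gamma\int v_0$. Those among them with $U_0\notin B$ have mass at most $e^\gamma\int_{B^c}v_0$.

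This proves the first inequality in (3), and also $EL''\le\zeta'$. Reversing the sequence $(v_k)$ proves the second inequality. Finally, $L'\le e^\gamma W$, $(EL')^2\ge|A|^2-2\zeta'$ and $Var(L'')\le\zeta'$, which give (4). ■

To estimate $r_k$ we use an elementary quadrature bound. Let $\xi$ have quantile function $Q$, and let $\widehat\xi$ be $\xi$ clipped to $[-\rho,\rho]$. Suppose that $Q$ maps all $N$ grid points $u_j$ of a cell into $[-\rho,\rho]$. Each interval $[j/N,(j+1)/N)$ contains one grid point and $Q$ is monotone, so
$$\Big|\frac1N\sum_jg(Q(u_j))-Eg(\widehat\xi)\Big|\le\frac{2\rho}{N}\max_{[-\rho,\rho]}|g'|.\tag{5}$$
From now on, $\psi:\mathbb R\to[0,1]$ is a fixed piecewise polynomial $C^4$ function, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$.

Our first application covers departure times from queues in series, longest paths in acyclic networks and scan statistics. It is not needed in the later sections.

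**Proposition 2** *There are universal constants $C_1,C_2$ with the following property. Let $f(x)=\max_{j\le d}(c_j+\sum_ia_{ji}x_i)$ on $\mathbb R^M$, with $|a_{ji}|\le1$. Let $\mathbf X$ have iid coordinates with mean zero, unit variance and $|X_i|\le t$, and let $\mathbf Y$ be standard Gaussian. For $\Delta>0$ and $\omega\ge1$, put*
$$\beta=C_1\frac{\omega+\log2d}{\Delta},\qquad\gamma=C_2M\Big(\beta^3E|X_1|^3+\frac1N\Big),\qquad\zeta_0=e^{-\omega}+2MNe^{-1/(2\beta^2)},$$
*and assume $\beta\le1/t$. Then every importance sampling estimator $L_Y$ of $P(f(\mathbf Y)>b-\Delta)$ yields an unbiased estimator of $P(f(\mathbf X)>b)$ with second moment at most $e^{2\gamma}EL_Y^2+3e^\gamma\zeta_0$. Moreover,*
$$P(f(\mathbf X)>b)\ge e^{-\gamma}P(f(\mathbf Y)>b+\Delta)-\zeta_0.$$

**Proof.** Use the soft maximum $f_*=\tau^{-1}\log\sum_j\exp(\tau(c_j+\sum_ia_{ji}x_i))$, as in Chernozhukov, Chetverikov and Kato (2013), with $\tau=2\log(2d)/\Delta$. Then $f\le f_*\le f+\Delta/2$ and $|\partial_i^rf_*|\le C\tau^{r-1}$ for $1\le r\le3$. The function
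$$v=\exp\big(-\omega\,\psi(1+2(f_*-b)/\Delta)\big)$$
equals one on $\{f>b\}$ and $e^{-\omega}$ on $\{f\le b-\Delta\}$. For suitable $C_1$, it satisfies $|\partial_i^r\log v|\le\beta^r$ for $1\le r\le3$.

Let step $k$ change the $k$-th input from Gaussian to the law of $X_k$, and let $g$ be $v$ as a function of that input. On $[-1/\beta,1/\beta]$, the function $g$ is within a factor $e$ of $g(0)$, and $|g^{(r)}|\le C\beta^rg(0)$. Clipping a Gaussian to this interval preserves its mean and changes its variance by $O(\beta)$. Taylor's formula and (5) give $|\log r_k|\le\gamma/M$, unless a Gaussian grid value lies outside the interval. That exception has measure at most $2Ne^{-1/(2\beta^2)}$.

Now apply (4) with $B=\{f(\mathbf Y)>b-\Delta\}$ and $W=L_Yv(\mathbf Y)$. For the last assertion, apply (3) with $b+\Delta$ in place of $b$. ■

Strong efficiency therefore transfers whenever $\gamma$ is bounded, the Gaussian probabilities at $b\pm\Delta$ are small and comparable, and $\zeta_0$ is at most of the order of their square.

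## 4 LARGE DEVIATIONS FOR WIGNER MATRICES WITH REGULARLY VARYING ENTRIES

For the remainder of the paper, $H_{ij}=H_{ji}=X_{ij}/\sqrt n$, where the $M=n(n+1)/2$ rv's $X_{ij}$, $i\le j$, are iid copies of a rv $X$ satisfying:

i) $\overline F(t)\equiv P(|X|>t)$ is regularly varying with index $-\alpha$, where $\alpha>4$.

ii) $EX=0$ and $EX^2=1$.

Eigenvalues are ordered as $\lambda=\lambda_1\ge\dots\ge\lambda_n$. Let $\overline\Psi$ be the tail of the Tracy–Widom law for the Gaussian orthogonal ensemble (GOE). It is positive and continuous, and the formula of Tracy and Widom (1996) gives
$$\overline\Psi(s)\sim\frac12\int_s^\infty\mathrm{Ai}(t)\,dt\sim\frac{\exp(-2s^{3/2}/3)}{4\sqrt\pi\,s^{3/4}}\qquad\text{as }s\nearrow\infty.\tag{6}$$
Let $\theta(b)=(b+\sqrt{b^2-4})/2$ for $b\ge2$, and $\theta(b)=1$ otherwise. Put
$$s=n^{2/3}(b-2),\qquad\Lambda(t)=M\overline F(\sqrt n\,t),\qquad J=\Lambda(\theta(b)),\qquad q=\overline\Psi(s)+J.$$

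**Theorem 1** *Under assumptions i) and ii),*
$$P(\lambda(H)>b)=\big[\overline\Psi(n^{2/3}(b-2))+M\overline F(\sqrt n\,\theta(b))\big](1+o(1))$$
*as $n\nearrow\infty$, uniformly over $b\in\mathbb R$.*

The two terms cross at $s\sim(\frac34(\alpha-4)\log n)^{2/3}$. Beyond the crossover the tail has a plateau: it is asymptotic to $\Lambda(1)$ as long as $b\to2$. The theorem is proved in Section 5.

All estimates below are for large $n$ and are uniform in $b$. Constants may depend on the law of $X$. A quantity is *negligible* if it is $O((n\theta(b))^{-a})$ for every $a$. Since $J\ge(n\theta(b))^{-2\alpha}$, negligible quantities are $o(q^2)$. An event has *overwhelming probability* if its complement has negligible probability. We write $x\simeq y$ if $|x-y|$ is at most $o(y)$ plus a negligible quantity, and $\widetilde O$ hides powers of $\log n$. Fix
$$\varepsilon=\frac1{100},\quad\delta=\frac{\alpha-4}{12\alpha},\quad\gamma=\frac1{\log n},\quad\eta=n^{-2/3-4\varepsilon},\quad\ell=n^{-2/3-\varepsilon},\quad b_+=2+n^{-2/3+\varepsilon},$$
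and set $\rho_1=n^{-1/3+5\varepsilon}$ and $\rho_2=n^{-\delta/2}$. By continuity and (6),
$$\overline\Psi(s+O(n^{-\varepsilon}))\simeq\overline\Psi(s).\tag{7}$$

Let $m(z)=(-z+\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law. It is bounded and $1/2$-Hölder on the closed upper half-plane, and $m(y)=-1/\theta(y)$ for $y\ge2$. We use the following consequence of Lemma 3.1 and Theorem 3.6 of Lee and Yin (2014).

**Proposition 3** *Let $Z$ be symmetric, with independent centered entries on and above the diagonal. Assume $EZ_{ij}^2=1/n$ for $i\ne j$. Assume also that $EZ_{ij}^4\le Cn^{-2}$ and $P(|Z_{ij}|>n^{-\phi})\le\exp(-n^c)$ for all $i,j$, with $\phi\in(0,1/2)$ and $C,c>0$ fixed. Put $G(z)=(Z-z)^{-1}$ and fix $a>0$. Outside an event whose probability decays faster than every power of $n$,*
$$\max_{i,j}|G_{ij}(z)-m(z)I(i=j)|\le n^a\Big(n^{-\phi}+\sqrt{\frac{\operatorname{Im}m(z)}{n\operatorname{Im}z}}+\frac1{n\operatorname{Im}z}\Big)\tag{8}$$
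*for all $z$ with $|\operatorname{Re}z|\le5$ and $n^{-9/10}\le\operatorname{Im}z\le10$, and*
$$\|Z\|\le3,\qquad\lambda_1\ge2-n^{a-2/3},\qquad\lambda_j\le2+n^{a-2/3}-c_0(j/n)^{2/3}\ \text{ for all }j,\tag{9}$$
*where $c_0>0$ is a numerical constant.*

We always apply this with $a=\min(\varepsilon/2,\delta/10)$.

We now separate the large entries. Put $t_0=n^{-\delta}$ if $b\le n^\delta$, and $t_0=b^{3/4}$ otherwise. Put $t_1=(1-\gamma)\theta(b)$, which exceeds $t_0$. With $H^*=\max|H_{ij}|$, split $\{\lambda(H)>b\}$ into three events $A_0,A_1,A_2$ according as
$$H^*\le t_0,\qquad t_0<H^*\le t_1,\qquad H^*>t_1.$$
Let $H'$ have the law of $H$ given $H^*\le t_0$. Its entries on and above the diagonal are still iid.

When $b\le n^\delta$, let $\mu$ and $\sigma^2/n$ be the mean and variance of $H'_{11}$, and define
$$Z=(H'-\mu\mathbf 1\mathbf 1^T)/\sigma,\qquad\kappa=n^{3/2}EZ_{11}^3.$$
Here $\Lambda(t_0)=n^{-5\alpha\delta+o(1)}\to0$. By Karamata's theorem, $E[|H_{11}|^k;|H_{11}|>t_0]=o(n^{-2})$ for $k=0,1,2$. Hence $\mu=o(n^{-2})$, $\sigma=1+o(1/n)$ and $\kappa=O(1)$. Proposition 3 applies to $Z$ with $\phi=0.9\delta$, and the right side of (8) is then $o(\rho_2)$ for $\operatorname{Im}z\ge\eta$. Whenever (9) holds,
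$$\|H'-Z\|\le1/n.\tag{10}$$

**Proposition 4** *Under assumptions i) and ii), uniformly over $b\in\mathbb R$:*

*(a) $J\to0$ and $\Lambda(t_0)^3=o(J^2)$. In particular, $\Lambda(t_0)^2=o(J)$.*

*(b) $P(A_2)\sim\Lambda(t_1)\sim J$.*

*(c) Up to a negligible term, $P(A_1)\le\Lambda(t_0)P(\lambda(H')>b-\ell)+\Lambda(t_0)^2$.*

*(d) If $b>n^\delta$, then $P(\lambda(H')>b-\ell)$ is negligible.*

**Proof.** We have $J\le\Lambda(1)=n^{-6\alpha\delta+o(1)}$. For any fixed $a'>0$, Potter's bounds (Bingham, Goldie and Teugels 1987) give
$$\frac{\Lambda(t_0)^3}{J^2}\le\begin{cases}C\Lambda(1)\,n^{5\delta(\alpha+a')},&b\le n^\delta,\\ C\Lambda(1)\,b^{-\frac94(\alpha-a')+2(\alpha+a')},&b>n^\delta.\end{cases}$$
Taking $a'$ small proves (a). Regular variation also gives $\Lambda((1\pm\gamma)\theta(b))\sim J$.

For a position $(i,j)$, let $V$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $H'(h)=H'+(h-H'_{ij})V$. We claim that with overwhelming probability, for all $(i,j)$ and $h$,
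$$|h|\le t_1\ \text{ and }\ \lambda(H')\le b-\ell\quad\Longrightarrow\quad\lambda(H'(h))\le b,\tag{11}$$
$$i\ne j\ \text{ and }\ |h|>(1+\gamma)\theta(b)\quad\Longrightarrow\quad\lambda(H'(h))>b.\tag{12}$$

Suppose first that $b>n^\delta$. Then $\|EH'\|\le2nEH_{11}^2/t_0\le2$. The matrix Bernstein inequality (Tropp 2012), for independent summands of norm at most $2t_0$ and variance parameter at most $2$, gives
$$P(\|H'-EH'\|>x)\le2n\exp\big(-x^2/(4+4t_0x/3)\big).$$
This is negligible at $x=\gamma b/10$, so $\|H'\|\le\gamma b/8$ with overwhelming probability. This proves (d). It also gives $\|H'(h)-hV\|\le\gamma b/4$, which implies (11) and (12) because $b-1\le\theta(b)\le b$.

Suppose now that $b\le n^\delta$ and that $Z$ satisfies (8) and (9). We first show that, for every real $y\ge\lambda(Z)+\eta$,
$$(y-Z)^{-1}_{ij}=\big(I(i=j)+O(\rho_2)\big)/\theta(y).\tag{13}$$
By (9), such a $y$ is at least $2-n^{-1/2}$. If $y\le4$, then $m(y+\mathrm i\eta)=-1/\theta(y)+O(n^{-1/4})$. The spectral decomposition and the inequalities $y-\lambda_k\ge\eta$ give
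$$|G_{ij}(y)-G_{ij}(y+\mathrm i\eta)|\le\sqrt2\max_k\operatorname{Im}G_{kk}(y+\mathrm i\eta)=O(\rho_2),$$
so (13) follows from (8).

For $y>4$, consider $z(G_{ij}(z)-m(z)I(i=j))$, which is bounded and analytic on $|z|\ge4$. It is $O(\rho_2)$ on $|z|=4$, by (8), conjugation, and a Lipschitz bound where $|\operatorname{Im}z|<\eta$. The maximum principle gives (13).

Let $\Gamma$ be the $\{i,j\}$ block of the positive definite matrix $(y-Z)^{-1}$, and restrict $V$ to that block. Then $\lambda(Z+xV)>y$ exactly when $x\Gamma^{1/2}V\Gamma^{1/2}$ has an eigenvalue above one. By (13), its eigenvalues are $x(\pm1+O(\rho_2))/\theta(y)$, with only the plus sign when $i=j$.

Take $x=h-H'_{ij}=h+O(n^{-\delta})$. Use $y=b-1/n$ for (11), and $y=\max(b,2)+n^{-1/2}$ for (12). In both cases $y\ge\lambda(Z)+\eta$ and $\theta(y)=\theta(b)(1+O(n^{-1/4}))$. Since $\rho_2=o(\gamma)$, the claim follows from (10).

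Two or more of the $M$ entries exceed $t_0$ in absolute value with probability at most $\Lambda(t_0)^2$. Given that exactly one does, and given its position and value $h$, the matrix $H$ has the law of $H'(h)$. Thus (11) gives (c), and (12) gives
$$(1-o(1))(M-n)\overline F\big(\sqrt n(1+\gamma)\theta(b)\big)\le P(A_2)\le\Lambda(t_1).$$
This proves (b). ■

## 5 THE ALGORITHM AND ITS EFFICIENCY ANALYSIS

It remains to treat $H'$ near the spectral edge, so suppose that $|s|\le2\log n$. Put $z_1=b+\mathrm i\eta$ and $z_2=2+2n^{-2/3+\varepsilon}+\mathrm i\eta$. Using the smoothed eigenvalue count of Erdős, Yau and Yin (2012), define for any symmetric matrix $H$
$$T(H)=\frac1\pi\int_b^{\operatorname{Re}z_2}\operatorname{Im}\operatorname{Tr}(H-y-\mathrm i\eta)^{-1}dy,\qquad v(H)=\exp\big(-(\log n)^2\,\psi(10T(H)-1)\big).$$

We apply Section 3 with $N=n^2$, $K=2M+1$ and $v_k(u)=v(H_k(u))$. The matrices $H_k(u)$ are obtained by entrywise inversion, as follows.

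- $H_0$ is a GOE matrix $Y$, with variance $1/n$ off the diagonal and $2/n$ on it.
- $H_1=H_0+\kappa n^{-3/2}\mathbf 1\mathbf 1^T$. This step has one-point cells.
- The next $M$ steps, called the *first sweep*, change one entry at a time to the law of $\xi/\sqrt n$. Here $\xi$ is the centered rv supported on the two roots of $x^2=\kappa x+1$, so that $E\xi^2=1$ and $E\xi^3=\kappa$.
- The last $M$ steps, called the *second sweep*, change one entry at a time to the law of $Z_{11}$.

In both sweeps, the cells vary the coordinate being changed. The shift in $H_1$ will cancel the leading effect of the third moment. Set
$$A=\{u:\lambda(\sigma H_K(u)+\mu\mathbf 1\mathbf 1^T)>b\},\qquad B=\{u:b-\ell\le\lambda(H_0(u))\le b_+\}.$$
Then $|A|=P(\lambda(H')>b)$.

To obtain (2), let $\nu_1>\dots>\nu_{n-1}$ be the eigenvalues of an $(n-1)\times(n-1)$ principal minor of $Y$. Put
$$D(y)=c_n\sqrt n\,e^{-ny^2/4}\prod_{j=1}^{n-1}\sqrt n(y-\nu_j),\qquad c_n=\frac{2^{-(n+1)/2}}{\Gamma(n/2)}.$$
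The GOE eigenvalue density and its normalizing constant (Anderson, Guionnet and Zeitouni 2010, Section 2.5) give, for $g\ge0$,
$$E\sum_jg\big(\lambda_j(Y),(\lambda_k(Y))_{k\ne j}\big)=\int E\big[|D(y)|\,g(y,\nu)\big]dy.\tag{14}$$
The vector $\nu$ has the law of the spectrum of a symmetric tridiagonal matrix $Y^\circ$. Its independent entries are $N(0,2/n)$ on the diagonal and $\chi_{n-2}/\sqrt n,\dots,\chi_1/\sqrt n$ beside it (Dumitriu and Edelman 2002).

**Algorithm 1**

Given $n$ and $b$, use fresh randomness in each step.

**STEP 1.** IF $|s|>\log n$, simulate $H'$, set $L_0=I(\lambda(H')>b)$ and GO TO STEP 4.

**STEP 2.** Generate $n^2$ independent pairs $(y,Y^\circ)$, with $y$ uniform on $[b-\ell,b_+]$ and independent of $Y^\circ$. Give each pair the weight
$$w=(b_+-b+\ell)\,D(y)\,I(y>\nu_1)\,v(y\oplus Y^\circ).$$
Let $W$ be the average weight. Select a pair with probability proportional to its weight (arbitrarily if $W=0$). Draw a Haar orthogonal matrix $O$, and define $U_0$ by $H_0(U_0)=O(y\oplus Y^\circ)O^T$.

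**STEP 3.** Run the forward and backward paths of Section 3, and set $L_0=L_A$.

**STEP 4.** For $j=1,2$, simulate $H$ under $Q_{t_{j-1}}$ and set $L_j=I(A_j)\Lambda(t_{j-1})/N(t_{j-1})$. RETURN
$$L=(1-\overline F(\sqrt n\,t_0))^ML_0+L_1+L_2.$$

By (14) and orthogonal invariance, the pair $(W,U_0)$ satisfies (2). The analysis needs three lemmas, which are proved at the end of the section.

**Lemma 1** *Let $|s|\le2\log n$ and let $n$ be large. For a matrix satisfying (9), we have $v=1$ if $\lambda\ge b-\eta$, and $v=\exp(-(\log n)^2)$ if $\lambda\le b-\ell$.*

**Lemma 2** *For $|s|\le2\log n$ and large $n$, there are $\gamma_k\ge0$ with $\sum_k\gamma_k\le\gamma$ such that the quantity $\zeta$ in Proposition 1 is negligible.*

**Lemma 3** *For $s\le2\log n$, we have $P(\lambda(Y)>b)\simeq\overline\Psi(s)$. For $|s|\le\log n$, we have $Var(W)=o(\overline\Psi(s)^2)$.*

**Theorem 2** *Under assumptions i) and ii), there is $n_0$ such that Algorithm 1 is unbiased for all $n\ge n_0$ and $b\in\mathbb R$. Moreover,*
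$$\lim_{n\to\infty}\ \sup_{b\in\mathbb R}\ \frac{Var(L)}{P(\lambda(H)>b)^2}=0.$$
*A replication takes $O(n^4)$ operations in the model of Section 2, uniformly in $b$.*

**Proof of Theorem 1.** Let $|s|\le2\log n$. Lemmas 1 and 3, together with (7), show that $\int v_0\simeq\overline\Psi(s)$ and that $\int_{B^c}v_0$ is negligible. By Lemma 2 and (3), $Ev(Z)=\int v_K\simeq\overline\Psi(s)$.

Write $v^b$ to display the threshold. For $|s|\le\log n$, Lemma 1 and (10) give, up to negligible terms,
$$Ev^{b+2\ell}(Z)\le P(\lambda(H')>b)\le Ev^b(Z).$$
Therefore
$$P(\lambda(H')>b)\simeq\overline\Psi(s).\tag{15}$$
Both sides tend to one at $s=-\log n$, and both are negligible at $s=\log n$. The law of $H'$ is the same for all $b\le n^\delta$, so monotonicity extends (15) to that range. Proposition 4(d) extends it to $b>n^\delta$.

Since $P(H^*>t_0)\le\Lambda(t_0)\to0$, we obtain $P(A_0)=\overline\Psi(s)+o(q)$. By Proposition 4(c), (7) and (15), up to a negligible term,
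$$P(A_1)\le2\Lambda(t_0)\overline\Psi(s)+\Lambda(t_0)^2.\tag{16}$$
This is $o(q)$. Adding $P(A_2)\sim J$ completes the proof. ■

**Proof of Theorem 2.** Unbiasedness follows from Proposition 1 and (1). By Theorem 1, it suffices to show that each $L_j$ has variance $o(q^2)$.

If $|s|>\log n$, then $L_0$ is an indicator. By (15), either its mean and $q$ both tend to one, or its mean is negligible. In both cases $Var(L_0)=o(q^2)$.

If $|s|\le\log n$, Lemma 1 and (10) show that $|A\cap\{v_K<1\}|$ is negligible, and hence so is $\zeta'$. We also have $EW=\int_Bv_0\simeq\overline\Psi(s)$ and $|A|\simeq\overline\Psi(s)$. Lemma 3 and (4) give $Var(L_0)=o(q^2)$.

For the other two terms, (1), (16) and Proposition 4 give
$$Var(L_1)\le\Lambda(t_0)P(A_1)=o(q^2),\qquad Var(L_2)\le P(A_2)\big(\Lambda(t_1)-P(A_2)\big)=o(J^2).$$

We turn to the cost. Testing $\lambda>b$ by symmetric elimination takes $O(n^3)$ operations, as does generating $O$. Next,
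$$T(H)=\pi^{-1}\operatorname{Im}\big[\log\det(H-z_1)-\log\det(H-z_2)\big].$$
The elimination pivots of $H-z$ lie in the lower half-plane when $\operatorname{Im}z>0$, so the sum of their principal logarithms gives an analytic branch. For a tridiagonal matrix this takes $O(n)$ operations, as do the evaluation of $D(y)$ and the test $y>\nu_1$. STEP 2 therefore costs $O(n^3)$.

Along a path, we store $T$ and the resolvents at $z_1$ and $z_2$. Adding $xV$ multiplies each determinant by $\prod_l(1+x\omega_l)$, where the $\omega_l$ are the at most two nonzero eigenvalues of $VG$. Each factor moves on a line through $1$ that avoids $0$, so principal logarithms again give the correct branch. Each grid point thus costs $O(1)$, and the resolvent update, of rank at most two, costs $O(n^2)$. There are $O(n^2)$ steps with $n^2$ grid points each, for a total of $O(n^4)$. ■

We finish with the proofs of the lemmas.

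**Proof of Lemma 1.** We have $T=\sum_j\chi(\lambda_j)$, where
$$\chi(x)=\frac1\pi\int_b^{\operatorname{Re}z_2}\frac{\eta\,dy}{(y-x)^2+\eta^2}.$$
By (9), $\lambda\le b_+$. If $\lambda\ge b-\eta$, then $\chi(\lambda)\ge\pi^{-1}(\arctan n^{5\varepsilon}-\pi/4)\ge1/5$, so $v=1$.

If $\lambda\le b-\ell$, then every term is at most $\eta/\ell=n^{-3\varepsilon}$. For $j>n^{2\varepsilon}$, (9) gives $b-\lambda_j\ge\frac12c_0(j/n)^{2/3}$, and hence $\chi(\lambda_j)\le Cn^{-3\varepsilon}j^{-4/3}$. Thus $T=O(n^{-\varepsilon})$, which is eventually below $1/10$. ■

**Proof of Lemma 2.** Take $u$ uniform, and consider a step $k$ that changes the entry $(i,j)$. Put $\rho=\rho_1$ in the first sweep and $\rho=\rho_2$ in the second.

With overwhelming probability, all old and new grid values of this entry lie in $[-\rho,\rho]$, and the resolvent of $H_{k-1}(u)$ satisfies
$$\max_{i',j'}|G_{i'j'}(z_l)+I(i'=j')|\le\rho,\qquad l=1,2.\tag{17}$$
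The assertion about grid values is a union bound. For (17), use (8) and $|m(z_l)+1|\le Cn^{-1/3+\varepsilon/2}$, with $\phi=0.4$ in the first sweep and $\phi=0.9\delta$ in the second.

In the first sweep, the Gaussian entries have mean $\kappa n^{-3/2}$, so we first apply (8) to the matrix without this shift. The likelihood ratio of the shifted law to the unshifted law has second moment at most $\exp(M\kappa^2/n^2)=O(1)$. By the Cauchy–Schwarz inequality, (17) still has overwhelming probability after the shift.

Work on this event. Let $h_0$ be the current value of the entry, and replace it by $h\in[-\rho,\rho]$. Let $\Gamma_l(h)$ be the $\{i,j\}$ block of the resolvent at $z_l$. Restrict $V$ to this block, so that $V^2=\mathrm{Id}$. The resolvent identity gives
$$\Gamma_l(h)=\big(\mathrm{Id}+(h-h_0)\Gamma_l(h_0)V\big)^{-1}\Gamma_l(h_0)=-\mathrm{Id}+\Delta_l,\qquad\|\Delta_l\|=O(\rho).$$
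Since $\partial_h\operatorname{Tr}G=-\partial_z\operatorname{Tr}(VG)$ and $\Gamma_l'=-\Gamma_lV\Gamma_l$,
$$T^{(r)}(h)=\frac{(-1)^{r-1}(r-1)!}{\pi}\operatorname{Im}\big[\operatorname{Tr}(V\Gamma_1)^r-\operatorname{Tr}(V\Gamma_2)^r\big].$$
This is $O(\rho)$ for $1\le r\le4$. Furthermore,
$$\operatorname{Tr}(V\Gamma_l)^3=-\operatorname{Tr}V+3\operatorname{Tr}(V\Delta_l)+O(\rho^2),$$
so $T'''=6T'+O(\rho^2)$.

Let $g(h)$ be the corresponding value of $v$. Since $(\log g)'=\widetilde O(\rho)$, the function $g$ is within a factor two of $g(0)$ on $[-\rho,\rho]$. On that interval, the chain rule yields
$$g^{(r)}=\widetilde O(\rho)g(0)\quad(1\le r\le4),\qquad g'''-6g'=\widetilde O(\rho^2)g(0).\tag{18}$$
Let $d_r$ be the $r$-th moment of the new clipped law minus that of the old clipped law. Clipping affects only the Gaussian law, and changes its moments negligibly. All fourth moments are $O(n^{-2})$. By (5) and Taylor's formula,
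$$|\log r_k|\le\frac2{g(0)}\Big|\sum_{r=1}^3\frac{g^{(r)}(0)\,d_r}{r!}\Big|+\widetilde O(\rho n^{-2}).\tag{19}$$

In the second sweep $d_1=d_2=d_3=0$, so (19) is $\widetilde O(\rho_2n^{-2})$. For the $n$ diagonal steps of the first sweep $d_r=O(1/n)$, so (19) is $\widetilde O(\rho_1/n)$. For its off-diagonal steps,
$$d_1=-\kappa n^{-3/2}+O(n^{-3}),\qquad d_2=O(n^{-3}),\qquad d_3=\kappa n^{-3/2}+O(n^{-5/2}).$$
The leading terms combine into $\kappa n^{-3/2}(g'''(0)-6g'(0))/6$. By (18), the bound (19) is then
$$\widetilde O(n^{-3/2}\rho_1^2+\rho_1n^{-2})=\widetilde O(n^{-2-1/15}).$$

It remains to treat step 1. By orthogonal invariance, $r_1$ has the law of $v(Y+\kappa n^{-1/2}e_1e_1^T)/v(Y)$. The diagonal case of (18) gives $|\log r_1|=\widetilde O(\rho_1n^{-1/2})$ with overwhelming probability.

Take these deterministic bounds as the $\gamma_k$. Their sum is $\widetilde O(\rho_1+\rho_2+n^{-1/15})$, which is eventually below $\gamma$. Finally, $\zeta$ is a sum of $O(n^2)$ uniformly negligible terms. ■

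**Proof of Lemma 3.** When $s$ is bounded above, the first assertion is the Tracy–Widom limit theorem. We may therefore suppose that $s\to\infty$, so that $P_b\equiv P(\lambda(Y)>b)\to0$.

The sign of $D(y)$ is $(-1)^{j-1}$ when $y$ has rank $j$ among $y,\nu_1,\dots,\nu_{n-1}$. By (14),
$$\int_b^{b_+}ED(y)\,dy=E\sum_j(-1)^{j-1}I(b<\lambda_j(Y)\le b_+).$$
Up to a negligible term, this is the probability that an odd number of eigenvalues exceed $b$. That probability lies between $P_b-P(\lambda_2(Y)>b)$ and $P_b$.

The density of $\nu$ is proportional to $\prod_{i<j}(\nu_i-\nu_j)_+\prod_je^{-n\nu_j^2/4}$, which is log-supermodular. The function $D(y)I(y>\nu_1)$ is decreasing in $\nu$. The FKG inequality (Karlin and Rinott 1980) and interlacing therefore give
$$P(\lambda_2(Y)>b)=\int_b^\infty E[D(y)I(y>\nu_1)I(\nu_1>b)]\,dy\le P_b\,P(\nu_1>b)\le P_b^2.$$

The mean of $\prod_j(x-\sqrt n\nu_j)$ is the monic Hermite polynomial $\mathrm{He}_{n-1}(x)$. Its uniform Airy approximation (Olver 1974, Chapter 11) gives, for $x=2\sqrt n+tn^{-1/6}$ and uniformly over $0\le t\le n^\varepsilon$,
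$$e^{-x^2/4}\mathrm{He}_{n-1}(x)\sim(2\pi)^{1/4}\sqrt{(n-1)!}\;n^{-1/12}\mathrm{Ai}(t).$$
Stirling's formula gives $c_n^2(n-1)!\sim\frac14\sqrt{n/(2\pi)}$. Hence $ED(2+tn^{-2/3})\sim\frac12n^{2/3}\mathrm{Ai}(t)$. Integrating and using (6) proves the first assertion.

For the variance, let $f_k(x)$ be the second moment of the characteristic polynomial at $x$ of a $k\times k$ GOE matrix with off-diagonal variance one. Kösters (2008) proved that, for $|z|<1$,
$$\sum_{k\ge0}f_k(x)\frac{z^k}{k!}=\frac{\exp(x^2z/(1+z))}{(1-z)^{5/2}(1+z)^{1/2}}.$$
Take $z=e^{-2r}$ with $0<r<1$. All terms are nonnegative, so keeping only $k=n-1$ gives
$$ED(y)^2\le Cn^{3/2}r^{-5/2}\exp\big(2nr-\tfrac12ny^2\tanh r\big).$$
Write $y=2+tn^{-2/3}$, where $s-n^{-\varepsilon}\le t\le n^\varepsilon$. Choose $r=\sqrt t\,n^{-1/3}$ if $t\ge1$, and $r=n^{-1/3}/\log n$ otherwise. Since $\tanh r\ge r-r^3/3$, the exponent is at most $C-\frac43t_+^{3/2}$. By (6),
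$$ED(y)^2=\widetilde O(n^{7/3})\,\overline\Psi(s)^2$$
uniformly on $[b-\ell,b_+]$. This interval has length $O(n^{-2/3+\varepsilon})$, so $Ew^2=\widetilde O(n^{1+2\varepsilon})\overline\Psi(s)^2$. Therefore $Var(W)\le Ew^2/n^2=o(\overline\Psi(s)^2)$. ■
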